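\documentclass[aps,pra,reprint,twocolumn,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\usepackage[most]{tcolorbox}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Superposing random product formulas lowers the $T$-count of Hamiltonian simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of $T$ gates is a standard measure of the cost of fault-tolerant quantum simulation. Let $H$ be a sum of $L$ Pauli strings of total strength $\lambda$, and put $\tau=\lambda t$. The \textsc{qDRIFT} protocol simulates $H$ to error $\epsilon$ with about $\tau^2/\epsilon$ $T$ gates, whereas qubitization uses about $\sqrt{L}\,\tau$. We improve both bounds polynomially by running many sampled product formulas in superposition. Suppose that $H$ is time-independent, that its terms have at most logarithmic weight on $n$ qubits, and that $\tau\ge1$. Up to polylogarithmic factors, our first algorithm has $T$-count $\tau^{4/3}\epsilon^{-1/3}+\tau\epsilon^{-1/2}+\sqrt n\,\tau+n$, independent of $L$. The second is polylogarithmic in the precision and, once $\tau\ge\sqrt L$, has $T$-count $L^{\delta}(L^{1/6}+\sqrt n)\,\tau$ for any fixed $\delta>0$. Both are random circuits with ancillas. Their averaged channels are accurate in diamond distance, and a typical realization is accurate on any fixed input. With measurement and feedforward, nearly the same rate as in the second bound holds for the total number of quantum gates, up to an additive polynomial overhead. A lower bound matches our $T$-counts on a family of three-local Hamiltonians at short times and small error. We do not show that the exponents $4/3$ and $1/6$ are optimal.
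\end{abstract}

\maketitle

\section{Introduction}

The Hamiltonians of quantum chemistry and of the Sachdev--Ye--Kitaev (SYK) model have far more terms than qubits. Much of the cost of simulating them goes into feeding those terms to the quantum computer. We study this cost for a time-independent Hamiltonian
\begin{equation}
H=\sum_{j=1}^L a_jP_j,\qquad \lambda=\sum_{j=1}^L a_j,\qquad \tau=\lambda t. \label{eq:H}
\end{equation}
Here $a_j>0$, and each $P_j$ is a signed Pauli string acting on at most $w$ of the $n$ qubits. The goal is to implement $U=\e^{-\ii Ht}$ to error $\epsilon$ over the Clifford+$T$ gate set. As is customary in fault-tolerant resource estimates, we mainly count $T$ gates.

Two general methods compete when $L$ is large. Qubitization~\cite{LC19} makes about $\tau$ coherent queries to the list of terms. With enough ancillas a query costs about $\sqrt{wL}+n$ $T$ gates~\cite{LKS24,Berry19}, and recent work has studied the optimal cost of one such query~\cite{Li26,Ma26}. Campbell's \textsc{qDRIFT}~\cite{Campbell19} samples the list classically and applies $\CO(\tau^2/\epsilon)$ small rotations. Chen, Huang, Kueng and Tropp~\cite{CHKT} traced its independence of $L$ to concentration. A single sampled formula stays close to its expectation, and on a fixed input its fluctuations do not depend on the dimension.

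One would like the weak dependence on $L$ of the second method together with the weak dependence on $\tau$ of the first. Hybrid schemes treat large and small terms differently~\cite{HW23}, and gain nothing in scaling when the terms have similar size. Better rotation synthesis~\cite{Theta} leaves the number of rotations unchanged. Zlokapa, Allen and Harrow~\cite{ZAH26} even proved that, for terms of equal size, $\Omega(\min\{L\tau,\tau^2/\epsilon\})$ two-qubit gates can be necessary. Their hard instances, however, are time-dependent and use at least one qubit per term, and their count includes Clifford gates.

We show that much better bounds hold for \eqref{eq:H} when $n$ is small compared with $L$. The reason is that samples placed in different branches of a superposition can share their $T$ gates. Applying one of $A$ product formulas, each of length $W$, under the control of an index register takes about $A+wW+n$ $T$ gates, although $AW$ samples are involved. This suggests the following procedure.

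\begin{tcolorbox}[colback=black!5!white,colframe=black!75!black,arc=0mm]
\textbf{Algorithm 1} (superposed product formulas)

\textbf{Inputs:} $H$, $t$, and integers $r,A,W$ with $r^2W\ge4\tau^2$.

\textbf{In each of $r$ time segments:}
\begin{enumerate}
\item Sample $A$ independent product formulas $V_1,\dots,V_A$ of $W$ steps, whose mean is nearly proportional to $\e^{-\ii Ht/r}$.
\item Block-encode $\frac1A\sum_aV_a$ by loading the description of $V_a$ into one programmable circuit.
\item Apply one round of oblivious amplitude amplification.
\end{enumerate}
\textbf{Output:} the concatenation of the $r$ segments.
\end{tcolorbox}

The error turns out to be $\CO(\tau^2/(rAW))$, as for \textsc{qDRIFT} with $rAW$ samples. The $T$-count is only about $r(A+wW+n)$. If we ignore $w$, $n$ and $\epsilon$, the choice $r\approx A\approx W\approx\tau^{2/3}$ gives $\tau^{4/3}$.

At $\tau=\sqrt L$ this procedure draws as many samples as there are terms, and it spends $L^{2/3}$ $T$ gates. That is a rate of $L^{1/6}$ per unit of $\tau$. Our second algorithm sustains almost this rate at all later times, with polylogarithmic dependence on $1/\epsilon$. Table~\ref{tab:compare} compares the bounds. As far as we know, no earlier $L$-independent $T$-count was subquadratic in $\tau$, and no earlier general bound linear in $\tau$ grew more slowly than $\sqrt L$.

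\begin{table}[t]
\begin{tabular}{ll}
\hline
Method & $T$-count\\\hline
Suzuki formulas~\cite{Childs21} & $L\tau(\tau/\epsilon)^{o(1)}$\\
\textsc{qDRIFT}~\cite{Campbell19} & $\tau^2/\epsilon$\\
Qubitization~\cite{LKS24,Berry19} & $(\sqrt L+n)\,\tau$\\\hline
Theorem~\ref{thm:free} & $\tau^{4/3}\epsilon^{-1/3}+\tau\epsilon^{-1/2}+\sqrt n\,\tau+n$\\
Theorem~\ref{thm:linear}, $\tau\ge\sqrt L$\ \ & $L^\delta(L^{1/6}+\sqrt n)\,\tau$\\\hline
\end{tabular}
\caption{\emph{General-purpose $T$-counts for terms of logarithmic weight.} Polylogarithmic factors are omitted, and $\delta>0$ is any fixed number. Structure can improve the first row considerably. In particular, we claim no gain for lattice models.}
\label{tab:compare}
\end{table}

Several ingredients come from earlier work. The sampler in step~1 is due to Wan, Berta and Campbell~\cite{WBC22}, who average its outcomes over repeated experiments. Linear combinations of product formulas were introduced in~\cite{CW12}. The $T$-count of a table lookup is known to be independent of the word length~\cite{Babbush18}, and this has been used to load the parameters of a subcircuit~\cite{Lee21,Tan25}. Programmable circuits of nearly linear size go back to Valiant~\cite{Valiant76,Bera10}. Closest in spirit is the unitary synthesis algorithm of Liu \emph{et al.}~\cite{Liu26}. It splits a dense matrix into pieces with smaller lookup tables and recombines them by \textsc{qDRIFT}, at a cost polynomial in the Hilbert space dimension.

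The second algorithm also uses a multilevel decomposition in the manner of Giles~\cite{Giles08}, which was applied to \textsc{qDRIFT} expectation values in~\cite{ML26}. It combines the levels by Low's nested interaction picture~\cite{Low19} (see~\cite{Low26} for sharper query bounds). Finite differences of product formulas appear in~\cite{SY21}, and cancellations due to random coefficients appear in~\cite{CB24}.

\paragraph*{\textbf{Roadmap}}
Section~\ref{sec:results} states the theorems, and Section~\ref{sec:idea} explains them through a commuting example. Appendix~\ref{app:tools} collects conventions and quoted results. The upper bounds are proved in Appendix~\ref{app:proofs} and the lower bound in Appendix~\ref{app:tight}.

\section{Main results}\label{sec:results}

Throughout, $H$ is as in \eqref{eq:H}, $\tau\ge1$ and $0<\epsilon<1$. We may assume $1\le w\le n\le wL$. The symbol $\tO$ hides factors polylogarithmic in $n$, $\tau$ and $1/\epsilon$. In statements that contain $\delta$ it also hides powers of $\log L$, and the powers may depend on $\delta$. Circuits may use ancillas initialized to $\ket0$, and gates may act on any pair of qubits.

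For a unitary circuit $\CC$, let $K=\bra0\CC\ket0$ be the block in which all ancillas start and end in $\ket0$. A random circuit is an \emph{$\epsilon$-simulator} if
\begin{equation}
\norm{\BE K-U}\le\epsilon/2. \label{eq:simulator}
\end{equation}
This condition gives both the averaged and the fixed-input guarantee considered in~\cite{CHKT}; see Lemma~\ref{lem:mixing}. First, sampling $\CC$, running it and discarding the ancillas defines a channel $\mathcal E$ with $\frac12\norm{\mathcal E-U\cdot U^\dagger}_\diamond\le\epsilon$. Second, every fixed input $\psi$, possibly entangled with a reference, obeys
\begin{equation}
\BE\,\bigl\|\CC\ket0\ket\psi-\ket0U\ket\psi\bigr\|^2\le\epsilon. \label{eq:fixed}
\end{equation}
We do not claim that one realization works for all inputs at once. Our circuits can be sampled in classical time polynomial in $n$, $L$, $\tau$ and $1/\epsilon$. Their controlled versions obey the same bounds.

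\subsection{Subquadratic $T$-count for any number of terms}

\begin{thm}[$T$-count independent of $L$]\label{thm:free}
There is an $\epsilon$-simulator with $T$-count
\begin{equation}
\tO\Bigl(\frac{w^{2/3}\tau^{4/3}}{\epsilon^{1/3}}+\tau\sqrt{\frac w\epsilon}+\tau\sqrt{wn}+n\Bigr). \label{eq:thm1}
\end{equation}
Its total number of gates is at most \eqref{eq:thm1} plus $\tO(w\tau^2/\epsilon)$.
\end{thm}

Written out in two-qubit gates, \textsc{qDRIFT} has size about $w\tau^2/\epsilon$. When $\tau\gg\sqrt{wn}$, Theorem~\ref{thm:free} keeps this size up to logarithms and lowers the $T$-count polynomially in both $\tau$ and $1/\epsilon$.

\subsection{Linear time and high precision}

Define the rate
\begin{equation*}
\rho=w^{2/3}L^{1/6}+\sqrt{wn}.
\end{equation*}

\begin{thm}[$T$-count linear in time]\label{thm:linear}
For every fixed $\delta>0$ there is an $\epsilon$-simulator whose $T$-count and number of qubits are
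\begin{equation}
\tO\bigl(n+\sqrt{wL}+(w^2L\tau^2)^{1/3}+L^\delta\rho\,\tau\bigr). \label{eq:thm2}
\end{equation}
If $\tau\ge\sqrt L$, this bound is $\tO(L^\delta\rho\,\tau)$.
\end{thm}

No assumption is made about the coefficients. In the Bravyi--Kitaev encoding~\cite{BK02}, a product of four Majorana operators is a Pauli string of weight $\CO(\log n)$. Substituting $L=\CO(n^4)$ gives the following.

\begin{cor}[Interacting fermions]
Let $H$ be any Hamiltonian of degree at most four on $n$ fermionic modes, and let $\lambda$ be the one-norm of its Majorana coefficients. For fixed $\delta>0$, there is an $\epsilon$-simulator with $T$-count
\begin{equation*}
\tO\bigl(n^2+n^{4/3}\tau^{2/3}+n^{2/3+\delta}\tau\bigr).
\end{equation*}
\end{cor}

For electronic structure in an arbitrary basis, sparse qubitization costs $\tO(n^2\tau)$~\cite{Berry19}. Tensor hypercontraction reaches $\tO(n\tau)$, but it relies on an empirical factorization and has its own value of $\lambda$~\cite{Lee21}. The SYK model has $\lambda=\Theta(n^{5/2})$. For $t\ge1$ we obtain $\tO(n^{19/6+\delta}t)$, which is below the $\tO(n^{7/2}t)$ of the algorithm designed for that model in~\cite{BBN19}.

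\subsection{Total gate count with feedforward}

The circuits above contain many more Clifford gates than $T$ gates. In a long simulation the same circuit is repeated, and its Clifford part can be prepared in bulk.

\begin{thm}[All gates counted]\label{thm:total}
For every fixed $\delta>0$ there is a constant $c$ with the following property. A randomized circuit with measurements and classical feedforward implements $U$ to diamond distance $\epsilon$ using
\begin{equation*}
\tO\bigl((nL)^c+(nL)^\delta\rho\,\tau\bigr)
\end{equation*}
Clifford+$T$ gates, qubit preparations and single-qubit measurements in total.
\end{thm}

The standard circuit for qubitization has about $wL\tau$ gates in total. Theorem~\ref{thm:total} is an asymptotic statement, since $c$ grows as $\delta$ decreases. It does not charge for idle qubits or for the classical controller, which runs in polynomial time.

\subsection{A lower bound}

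\begin{thm}[Square-root lower bound]\label{thm:lower}
Let $\epsilon\le10^{-4}$, and let $N\le\tau^2/(9\epsilon)$ be an integer larger than an absolute constant. There is a Hamiltonian \eqref{eq:H} with $L\le N+1$, $w=3$, $n=\CO(N^{1/3})$ and $\lambda t=\tau$ for which every implementation of $U$ to diamond distance $\epsilon$ uses $\Omega(\sqrt N)$ $T$ gates in some run. Ancillas, randomness, measurement and feedforward are allowed.
\end{thm}

Take $N$ of order $\min\{L,\tau^2/\epsilon\}$ and suppose that $\tau\le\min\{L^{1/4},\epsilon^{-1/2}\}$. For $w=3$ and $n=\CO(N^{1/3})$, the smaller of \eqref{eq:thm1} and \eqref{eq:thm2}, with $\delta=1/12$, is then $\tO(\sqrt N)$. In this range our bounds are optimal up to logarithms.

\section{Instructive example and proof idea}\label{sec:idea}

\subsection{A commuting Hamiltonian}

Let every $P_j$ be diagonal, and fix a computational basis state. Each $P_j$ acts on it as a sign. The task is to imprint the phase $\tau m$, where $m$ is the weighted mean of these signs. An estimate of $m$ from $N$ samples gives a phase error of $\tau/\sqrt N$. So about $\tau^2$ samples are needed, and \textsc{qDRIFT} pays one rotation for each.

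Now cut the time into $r$ segments. A formula with $W$ samples misses the phase of one segment by about $\tau/(r\sqrt W)$. As long as this is a small constant, $A$ such formulas interfere constructively, and the phase of their average is more accurate by a factor $\sqrt A$. The errors of different segments are independent and add up to $\tau/\sqrt{rAW}$. Thus all $rAW$ samples contribute to the accuracy, while each branch of the superposition executes only $rW$ of them.

\subsection{Proof idea for Theorems~\ref{thm:free} and~\ref{thm:linear}}

\begin{enumerate}
\item[i.] \emph{Sharing $T$ gates.} Write the index $a$ in unary, which costs $\CO(A)$ $T$ gates. CNOT gates alone then copy the description of $V_a$ into a program register. One universal circuit of size $\tO(wW+n)$ executes that program (Lemma~\ref{lem:lcu}).

\item[ii.] \emph{Bias and fluctuation.} The average of the formulas differs from the ideal segment by a nearly centered random operator. Its second moment on a fixed vector is $\CO(\tau^2/(r^2AW))$, whatever the dimension. After amplitude amplification, the bias is of the order of this second moment. Summing over the segments gives Theorem~\ref{thm:free}.

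\item[iii.] \emph{Keeping the sampling error.} For high precision, we repeatedly discard a random half of the terms and double the rest, and we keep the differences. This writes $H$ exactly as one term plus sums $D_M$ of $M$ terms with random signs, for $M=1,2,4,\dots$. On a fixed vector, $D_M$ has size about $\lambda/\sqrt M$.

\item[iv.] \emph{Encoding a signed sum.} The operator $D_M$ is the derivative at zero of a random product formula. A finite difference therefore block-encodes an approximation to it with normalization $\tO(\lambda/\sqrt M)$. We take such differences twice, with a superposition in between. Ignoring $w$ and $n$, the cost is $M^{2/3}$ (Proposition~\ref{prop:signed}).

\item[v.] \emph{Combining the levels.} In the interaction picture, level $M$ is called about $\tau/\sqrt M$ times. It contributes $M^{1/6}\tau$ $T$ gates, and the largest $M$ is of order $L$.
\end{enumerate}

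The encodings in step~iv need not be accurate in operator norm. They only have to be accurate along the ideal trajectory, which does not depend on the random signs. Here we use the distinction between fixed and worst-case inputs drawn in~\cite{CHKT}.

\section{Discussion and outlook}

The quadratic cost of \textsc{qDRIFT} counts samples, and a sample need not cost a $T$ gate. Likewise, the optimal cost of one block encoding does not determine the cost of a simulation. For terms of logarithmic weight with $n\le L^{1/3}$, Theorem~\ref{thm:linear} performs the whole evolution up to $\tau=L^{1/4}$ for about the $T$-count of one qubitization step.

Several questions remain. \textit{(a)} At constant error, the best $L$-independent exponent of $\tau$ lies between $1$ and $4/3$. We have no lower bound showing that the long-time rate must grow with $L$ at all. \textit{(b)} The term $\sqrt{wn}\,\tau$ comes from routing, and it may be reducible for structured interactions. \textit{(c)} We have not estimated constants, and the logarithmic overhead in Theorem~\ref{thm:linear} is large. Algorithm~1 is much simpler and is the better candidate for numerical study.

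\onecolumngrid
\appendix

\section{Circuit conventions and standard tools}\label{app:tools}

A circuit $\CC$ \emph{implements} a unitary $V$ to error $\eta$ if $\norm{\CC(\ket0\otimes I)-\ket0\otimes V}\le\eta$. The extra qubits are called work qubits. These errors add under composition and are preserved by taking inverses and adding controls. A unitary $\mathcal B$ \emph{block-encodes} $X$ with normalization $\alpha$ if $\bra0\mathcal B\ket0=X/\alpha$ on a register of \emph{flag} qubits. We analyze ideal unitaries on flags and system, and implement them afterwards. All costs are polylogarithmic in $1/\eta$, and subroutines are nested to constant depth. Dividing the error budget among the calls therefore affects only polylogarithmic factors.

A \emph{table} is a block of CNOT gates from one register to a disjoint register, so it is its own inverse. Our circuits contain tables only in pairs: a table, then gates outside any table, then the same table again. The \emph{cost} of a circuit is its number of Clifford+$T$ gates outside tables. The $T$-count is at most the cost. Every qubit of a table will also be touched by a counted gate, so there are at most $n+\CO(\text{cost})$ qubits. To add a control, it suffices to control the counted gates, since the tables cancel in pairs when the control is off. This multiplies the cost by a constant.

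A \emph{rotation} is a unitary $\e^{-\ii\phi P}$ with $P$ a Pauli string of weight at most $w$, possibly the identity. For a random vector $v$ we write $\norm v_{L^2}=(\BE\norm v^2)^{1/2}$. The letter $\psi$ denotes a fixed unit vector.

\begin{fact}[Standard circuits]\label{fact:standard}
(a) A single-qubit rotation can be implemented to error $\eta$ with $\mathrm{polylog}(1/\eta)$ Clifford+$T$ gates~\cite{Selinger15}. A unitary that prepares a given state of dimension $A$ can be implemented with $A\,\mathrm{polylog}(A/\eta)$ gates~\cite{SBM06}.

(b) A fixed network of $\CO(m\log m)$ two-way switches realizes every permutation of $m$ wires. The switch settings are efficiently computable~\cite{Waksman68}.

(c) Suppose that $\mathcal B$ block-encodes $X$ with normalization $2$ and $f$ flags. Three calls to $\mathcal B^{\pm1}$ and $\CO(f)$ gates block-encode $\frac32X-\frac12XX^\dagger X$ with normalization $1$~\cite{BCCKS15}.
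\end{fact}

\begin{fact}[Interaction picture~\cite{LW18}]\label{fact:dyson}
Let $H_0$ and $D$ be Hermitian. Let $\mathcal B$ block-encode $D$ with normalization $\alpha$ and $f$ flags, and let $\alpha|u|\le1/2$. Then $\e^{-\ii u(H_0+D)}$ can be implemented to error $\eta$ with $(f+1)\,\mathrm{polylog}\bigl((2+|u|\norm{H_0})/\eta\bigr)$ operations. Each operation is an elementary gate, a controlled $\mathcal B^{\pm1}$, or a controlled $\e^{-\ii u'H_0}$ for a classically specified $|u'|\le|u|$.
\end{fact}

This is the truncated Dyson series algorithm. For $H_0=0$ it reduces to the truncated Taylor series of~\cite{BCCKS15}.

\begin{fact}[Rectangular matrix multiplication~\cite{LR83,HP98}]\label{fact:rect}
For every $\delta>0$ there is an integer $c$ such that the product of an $m\times m$ matrix and an $m\times m^c$ matrix over $\mathbb F_2$ is computed by a uniform arithmetic circuit of size $\CO(m^{c+1+\delta})$.
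\end{fact}

\section{Technical details and proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:free}: $T$-count independent of the number of terms}

\subsubsection{Conversion from bias into simulation error}

The following adapts the mixing lemma of~\cite{CHKT} to circuits with ancillas.

\begin{lemma}\label{lem:mixing}
An $\epsilon$-simulator satisfies \eqref{eq:fixed} and $\frac12\norm{\mathcal E-U\cdot U^\dagger}_\diamond\le\epsilon$.
\end{lemma}

\begin{proof}
Put $\bar K=\BE K$, and let $\psi$ include a reference system. The left side of \eqref{eq:fixed} equals $2\,\mathrm{Re}\langle U\psi,(U-\bar K)\psi\rangle\le\epsilon$. Next,
\[
\mathcal E(\psi\psi^\dagger)\succeq\BE\,K\psi\psi^\dagger K^\dagger\succeq\bar K\psi\psi^\dagger\bar K^\dagger .
\]
The two ends therefore differ in trace norm by $1-\norm{\bar K\psi}^2\le\epsilon$. Since $\norm{\bar K}\le1$, the right end is within $2\norm{\bar K-U}\le\epsilon$ of $U\psi\psi^\dagger U^\dagger$ in trace norm.
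\end{proof}

\subsubsection{Superposing product formulas at additive cost}

\begin{lemma}\label{lem:lcu}
Let each of $V_1,\dots,V_A$ be a product of at most $W$ rotations on $n$ qubits, and let $\sum_a|c_a|\le\alpha$. Then $\sum_ac_aV_a$ has a block encoding with normalization $\alpha$ and $\CO(\log 2A)$ flags. It can be implemented to error $\eta$ at cost $A+wW+n$, with $A(wW+n)$ table gates, both up to factors polylogarithmic in $AWn/\eta$.
\end{lemma}

\begin{proof}
Absorb the phase of $c_a$ into $V_a$ as one more rotation. Add the formulas $I$ and $-I$ with equal coefficients, so that $c_a\ge0$ and $\sum_ac_a=\alpha$. Pad $A$ and $W$ to powers of two. Conjugating $\mathrm{SEL}=\sum_a\ket a\!\bra a\otimes V_a$ by a unitary that prepares $\sum_a\sqrt{c_a/\alpha}\ket a$ gives the block encoding. By Fact~\ref{fact:standard}(a), it remains to implement $\mathrm{SEL}$.

We construct a circuit $\mathcal P_W$ on $wW$ data wires that applies any product of $W$ rotations specified by a program register. Program qubits are used only as controls. Round all angles to multiples of $2\pi/2^b$, with $b=\CO(\log(W/\eta))$. The program of $\mathcal P_1$ consists of $3w$ bits naming $P$ and $b$ bits naming $\phi$. Take a work qubit in $\ket+$, apply $P$ controlled on it, rotate it by $\e^{-\ii\phi X}$, and apply the controlled $P$ again. The controlled $P$ conjugates $X$ into $X\otimes P$. So this applies $\e^{-\ii\phi P}$ and returns the work qubit to $\ket+$. It takes $\CO(w)$ doubly controlled Pauli gates and $b$ controlled rotations by fixed angles.

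A product of $W$ rotations on $m\ge wW$ wires touches at most $wW$ of them. To apply it, move those wires to the front, run $\mathcal P_W$, and move them back. We use the network of Fact~\ref{fact:standard}(b), with each switch realized by a Fredkin gate and its own program bit. Doing this twice with $m=2wW$ defines $\mathcal P_{2W}$. The sizes obey $|\mathcal P_{2W}|\le2|\mathcal P_W|+\CO(wW\log(2wW))$, so $|\mathcal P_W|$ is $wW$ up to polylogarithmic factors. One more routing step, with $m=\max\{n,wW\}$ and idle work qubits as padding, handles the $n$ system qubits. The size and the program length are then $wW+n$ up to such factors.

Finally, compute $\ket a\mapsto\ket a\ket{e_a}$, where $e_a\in\{0,1\}^A$ is the $a$th unit vector. A binary tree of $A-1$ Fredkin gates does this. Apply a table with a CNOT from unary qubit $a$ to each position at which the program of $V_a$ has a one. Run the programmable circuit, apply the table again, and uncompute $e_a$.
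\end{proof}

\subsubsection{Choosing the parameters}

Set
\begin{equation}
\Gamma(N,\tau)=n+\sqrt{wN}+(w^2N\tau^2)^{1/3}+\tau\sqrt{wn}. \label{eq:Gamma}
\end{equation}

\begin{lemma}\label{lem:balance}
For $N,\tau\ge1$ there are positive integers $r,W$ such that, with $A=\lceil N/(rW)\rceil$,
\[
r^2W\ge4\tau^2\qquad\text{and}\qquad r(A+wW+n)=\CO(\Gamma(N,\tau)).
\]
Moreover, $wW\ge n$.
\end{lemma}

\begin{proof}
Let $G=\max\bigl\{n,\ \min\{\sqrt{wN},(wN^2/\tau^2)^{1/3}\}\bigr\}$. Take $W=\lceil G/w\rceil$ and $r=\lceil2\tau\sqrt{w/G}\rceil$. Then $r^2W\ge4\tau^2$ and $n\le G\le wW\le2G$. Also $rG^2\ge\max\{G^2,\tau\sqrt w\,G^{3/2}\}\ge wN$, which gives $N/(rW)\le G$ and $A\le2G$. Hence $r(A+wW+n)\le5rG\le5G+10\tau\sqrt{wG}$. In the first summand use $G\le n+\sqrt{wN}$, and in the second use $G\le n+(wN^2/\tau^2)^{1/3}$.
\end{proof}

\subsubsection{Controlling bias and fluctuations}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
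Apply Lemma~\ref{lem:balance} with $N=52\tau^2/\epsilon$. Put
\[
x=\frac{\tau}{rW},\qquad \eta=\frac{\tau^2}{rN}=\frac{\epsilon}{52r},\qquad U_0=\e^{-\ii Ht/r}.
\]
Then $Wx^2\le1/4$ and $Wx^2/A\le\eta$.

\emph{The sampler.} We follow~\cite{WBC22}. Let $P$ equal $P_j$ with probability $a_j/\lambda$, so that $\BE P=\hat H:=H/\lambda$. The Taylor polynomial of $\e^{-\ii x\hat H}$ of degree $2k_0+1$ is
\[
F=\sum_{k=0}^{k_0}\frac{x^{2k}}{(2k)!}\,(-\ii\hat H)^{2k}\,(I-\ii y_k\hat H),\qquad y_k=\frac{x}{2k+1}.
\]
Choose $k_0=\CO(\log(W/\eta))$ so that $\norm{F^W-U_0}\le\eta$. Let $\omega_k=\sqrt{1+y_k^2}\;x^{2k}/(2k)!$ and $\omega=\sum_k\omega_k$. Then $\omega\le\sqrt{1+x^2}\cosh x\le\e^{x^2}$. Draw $k$ with probability $\omega_k/\omega$, draw independent copies $P^{(0)},\dots,P^{(2k)}$ of $P$, and set
\[
S=(-\ii P^{(1)})\cdots(-\ii P^{(2k)})\,\e^{-\ii\arctan(y_k)P^{(0)}}.
\]
Since $-\ii P=\e^{-\ii\pi P/2}$, this is a product of at most $2k_0+1$ rotations. Since $I-\ii yP=\sqrt{1+y^2}\,\e^{-\ii\arctan(y)P}$, we have $\omega\,\BE S=F$. Let $V$ be a product of $W$ independent copies of $S$, and put $\mu=\omega^W$. Then
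\[
\mu\,\BE V=F^W,\qquad \mu\le\e^{1/4}<2,\qquad \mu^2-1\le\e^{2Wx^2}-1\le3Wx^2 .
\]

\emph{One segment.} Take independent copies $V_1,\dots,V_A$ of $V$. Put $\bar V=\frac\mu A\sum_aV_a$ and $E=\bar V-U_0$. Then $\norm{\BE E}\le\eta$. By independence and unitarity,
\[
\BE\norm{E\psi}^2=\norm{(\BE E)\psi}^2+\frac{\mu^2-\norm{F^W\psi}^2}{A}\le\eta^2+\frac{3Wx^2+2\eta}{A}\le6\eta .
\]
The same bound holds for $E^\dagger$. Lemma~\ref{lem:lcu} block-encodes $\bar V$ with normalization $2$. Fact~\ref{fact:standard}(c) then gives a unitary with block $K_0=\frac32\bar V-\frac12\bar V\bar V^\dagger\bar V$. Expanding $\bar V=U_0+E$ yields
\[
K_0-U_0=\tfrac12\bigl(E-U_0E^\dagger U_0\bigr)-\tfrac12\bigl(U_0E^\dagger E+EE^\dagger U_0+E\bar V^\dagger E\bigr).
\]
We have shown that $\norm{\BE E^\dagger E}$ and $\norm{\BE EE^\dagger}$ are at most $6\eta$. For unit vectors $\varphi,\psi$, the bound $\norm{\bar V}\le2$ and Cauchy--Schwarz give
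\[
|\BE\langle\varphi,E\bar V^\dagger E\psi\rangle|\le2\norm{E^\dagger\varphi}_{L^2}\norm{E\psi}_{L^2}\le12\eta .
\]
Therefore $\norm{\BE K_0-U_0}\le13\eta$.

\emph{All segments.} Sample the $r$ segments independently and give each its own flags. The block of their concatenation is the product of their blocks, and its mean is $(\BE K_0)^r$. Since $\norm{\BE K_0}\le1$, telescoping gives $\norm{(\BE K_0)^r-U}\le13r\eta=\epsilon/4$. Implementing the segments to total error $\epsilon/4$ establishes \eqref{eq:simulator}.

The cost is $\tO(r(A+wW+n))=\tO(\Gamma(N,\tau))$, which is \eqref{eq:thm1}. Since $n\le wW$, the number of table gates is $\tO(rAwW)=\tO(wN+rwW)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}: $T$-count linear in time}

Fix an integer $p\ge1$ and put $\kappa=6p^2$. We will take $p=\CO(\log(2\tau L/\epsilon))$, so $\tO$ absorbs powers of $p$.

\subsubsection{Differentiating a random product formula}

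\begin{lemma}\label{lem:derivative}
Let $X_1,\dots,X_m$ be fixed Hermitian matrices with $\sum_j\norm{X_j}^2\le\sigma^2$, where $\sigma>0$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let $J_1,\dots,J_r$ be a fixed partition of the indices. Define
\[
V(\theta)=\e^{-\ii\theta R_r}\cdots\e^{-\ii\theta R_1},\qquad R_i=\sum_{j\in J_i}\xi_jX_j .
\]
There is an explicit Hermitian linear combination $\tilde X$ of $4p$ unitaries of the form $V(\theta)$ or $V(\theta)^\dagger$, with $|\theta|\le1/(3\sigma)$, that has two properties. Its coefficients have one-norm at most $\kappa\sigma$, and every fixed $\psi$ obeys
\[
\Bigl\|\Bigl(\tilde X-\sum_j\xi_jX_j\Bigr)\psi\Bigr\|_{L^2}\le\kappa\sigma\,4^{-p}.
\]
\end{lemma}

\begin{proof}
Write $V(\theta)=\sum_{q\ge0}(-\ii\theta)^qC_q$, so that $C_1=\sum_j\xi_jX_j$. Expanding the exponentials gives
\[
C_q=\sum_{j_1,\dots,j_q}\gamma_{j_1\dots j_q}\,\xi_{j_1}\cdots\xi_{j_q}\,X_{j_1}\cdots X_{j_q},
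\]
where the numbers $\gamma_{j_1\dots j_q}\ge0$ depend only on the partition. Every monomial in the signs has mean $0$ or $1$. Hence, in the expansion of $\BE\norm{C_q\psi}^2$, each term is bounded in modulus by the term obtained on replacing every $X_j$ by the scalar $\norm{X_j}$. For scalars, $C_q$ becomes $(\sum_j\xi_j\norm{X_j})^q/q!$. Even moments of a sum of signs are bounded by the Gaussian moments, so
\begin{equation}
\BE\norm{C_q\psi}^2\le\frac{(2q-1)!!\,\sigma^{2q}}{(q!)^2}\le(2\sigma^2)^q. \label{eq:moments}
\end{equation}
The same argument applies to $C_q^\dagger$.

For $0<|k|\le p$, let $d_k=(-1)^{k+1}\binom{2p}{p+k}\big/\bigl(k\binom{2p}{p}\bigr)$. These are the central difference weights, found by differentiating at zero the Lagrange interpolant on $\{-p,\dots,p\}$. They satisfy $|d_k|\le1$. For $0\le q\le2p$, the sum $\sum_kd_kk^q$ is $1$ if $q=1$ and $0$ otherwise. Put
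\[
h=\frac1{3p\sigma},\qquad Y=\frac\ii h\sum_kd_kV(kh),\qquad \tilde X=\frac{Y+Y^\dagger}2 .
\]
The coefficients have one-norm at most $2p/h=\kappa\sigma$, and
\[
Y-C_1=\frac\ii h\sum_kd_k\sum_{q>2p}(-\ii kh)^qC_q .
\]
Since $\sqrt2\,\sigma|k|h<1/2$, inequality \eqref{eq:moments} gives $\norm{(Y-C_1)\psi}_{L^2}\le\kappa\sigma\sum_{q>2p}2^{-q}=\kappa\sigma4^{-p}$. The same holds for $Y^\dagger$.
\end{proof}

\subsubsection{Block-encoding a sum with random signs}

\begin{proposition}\label{prop:signed}
Let $g_1,\dots,g_M$ be real multiples of Pauli strings of weight at most $w$, with $\norm{g_j}\le4\lambda/M$. Let $D=\sum_j\xi_jg_j$ with independent uniform signs, and let $1\le\lambda u\le\sqrt M$. There is a Hermitian $\tilde D$, depending on $\xi$ and on further independent randomness, such that every fixed $\psi$ obeys
\[
\norm{(\tilde D-D)\psi}_{L^2}\le8\kappa^2\lambda\,4^{-p}.
\]
Every realization of $\tilde D$ has a block encoding with normalization $4\kappa^2/u$, with $\CO(\log2p)$ flags, and of cost $\tO(\Gamma(M,\lambda u))$. In \eqref{eq:Gamma} one may replace $n$ by $\min\{n,wM\}$.
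\end{proposition}

\begin{proof}
The terms touch at most $wM$ qubits, which justifies the last sentence. Take $r,A,W$ from Lemma~\ref{lem:balance} for the pair $(M,\lambda u)$. Distribute the terms over an array of $r$ rows with $A$ cells each, so that cell $z$ holds $m_z\le W$ terms. Ignore empty cells. Draw a uniform sign $\xi'_z$ for each cell, and put $\xi''_j=\xi_j\xi'_z$ for $j\in z$. All the signs $\xi'_z$ and $\xi''_j$ are independent and uniform, and
\[
D=\sum_z\xi'_z\sum_{j\in z}\xi''_jg_j .
\]

\emph{Cells.} In cell $z$, apply Lemma~\ref{lem:derivative} with the signs $\xi''$, the partition into singletons, and $\sigma_z=4\lambda\sqrt{m_z}/M$. This gives a Hermitian operator $X_z$ that is a combination of $4p$ products of at most $W$ rotations. Its coefficients have one-norm at most $\kappa\sigma_z$, so $\norm{X_z}\le\kappa\sigma_z$ always. Since $\sum_z\sigma_z\le4\lambda$, the triangle inequality gives
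\begin{equation}
\Bigl\|\Bigl(\sum_z\xi'_zX_z-D\Bigr)\psi\Bigr\|_{L^2}\le4\kappa\lambda\,4^{-p}. \label{eq:cells}
\end{equation}

\emph{Rows.} Put $\sigma=4\kappa/u$, and let $R_i$ be the sum of $\xi'_zX_z$ over row $i$. This is a combination of at most $4pA$ product formulas. We claim that its coefficients have one-norm at most $\sigma$. If $A=1$, the one-norm is at most $4\kappa\lambda/\sqrt M\le\sigma$. If $A\ge2$, then $A\le2M/(rW)$, and the one-norm is at most
\[
A\kappa\,\frac{4\lambda\sqrt W}{M}\le\frac{8\kappa\lambda}{r\sqrt W}\le\sigma ,
\]
because $r\sqrt W\ge2\lambda u$. By Lemma~\ref{lem:lcu} and Fact~\ref{fact:dyson} with $H_0=0$, each $\e^{-\ii\theta R_i}$ with $|\theta|\le1/(3\sigma)$ has cost $\tO(A+wW+n)$.

\emph{The array.} Condition on $\xi''$. The operators $X_z$ are now fixed, and $\sum_z\norm{X_z}^2\le16\kappa^2\lambda^2/M\le\sigma^2$. Apply Lemma~\ref{lem:derivative} to them, with the signs $\xi'$ and the partition into rows. Call the result $\tilde D$. Then
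\[
\Bigl\|\Bigl(\tilde D-\sum_z\xi'_zX_z\Bigr)\psi\Bigr\|_{L^2}\le\kappa\sigma4^{-p}\le4\kappa^2\lambda\,4^{-p}.
\]
Together with \eqref{eq:cells}, this proves the error bound. The operator $\tilde D$ is a combination of $4p$ unitaries, with one-norm at most $\kappa\sigma=4\kappa^2/u$. Each unitary is a product of $r$ row exponentials. Applying these unitaries one after another, each controlled on its index, gives the usual block encoding of a linear combination. Its cost is $\tO(r(A+wW+n))=\tO(\Gamma(M,\lambda u))$.
\end{proof}

\subsubsection{Combining the levels}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Halving.} Split each $a_jP_j$ into $\lceil La_j/\lambda\rceil$ equal parts. This gives at most $2L$ terms of norm at most $\lambda/L$. Pad the list with zeros to a power of two $M_*\in[2L,4L)$, and put $H_{M_*}=H$. We construct sums $H_M$ of $M$ terms, each of norm at most $4\lambda/M$. Given $H_{2M}=\sum_{j\le M}(g_j+g'_j)$, draw fresh signs and set
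\[
H_M=\sum_{j\le M}\bigl[(1+\xi_j)g_j+(1-\xi_j)g'_j\bigr].
\]
Each bracket equals $2g_j$ or $2g'_j$, so $H_M$ has the required form. The difference $H_{2M}-H_M$ is the sum of $D_M=\sum_j\xi_j(-g_j)$ and $D'_M=\sum_j\xi_jg'_j$. Thus
\[
H=H_1+\sum_{M=1,2,4,\dots,M_*/2}(D_M+D'_M).
\]
Conditioned on the earlier halvings, each of $D_M$ and $D'_M$ satisfies the hypothesis of Proposition~\ref{prop:signed}.

Let $\ell=\lceil1/(2\delta)\rceil$ and $B=(2L)^{1/\ell}$. For $1\le i\le\ell$, let band $i$ consist of the levels with $B^{i-1}\le M<B^i$. Set
\[
u_i=\min\{t,\ B^{(i-1)/2}/\lambda\},\qquad u_{\ell+1}=t .
\]
In band $i$ we have $1\le\lambda u_i\le\sqrt M$. Apply Proposition~\ref{prop:signed} there with $u=u_i$, and let $\Delta_i$ be the sum of the resulting operators $\tilde D_M$ and $\tilde D'_M$. Put $\tilde H_i=H_1+\Delta_1+\dots+\Delta_i$ and $\tilde H=\tilde H_\ell$.

\emph{Error.} There are at most $2\log_2(4L)$ signed sums. So every fixed $\psi$ obeys $\norm{(\tilde H-H)\psi}_{L^2}\le16\kappa^2\lambda4^{-p}\log_2(4L)$. The vector $\e^{-\ii sH}\psi$ is not random. Duhamel's formula therefore gives
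\[
\norm{(\e^{-\ii t\tilde H}-U)\psi}_{L^2}\le\int_0^t\norm{(\tilde H-H)\e^{-\ii sH}\psi}_{L^2}\,\mathrm ds\le16\kappa^2\tau\,4^{-p}\log_2(4L).
\]
This is at most $\epsilon/4$ for a suitable $p=\CO(\log(2\tau L/\epsilon))$. A circuit that implements $\e^{-\ii t\tilde H}$ to error $\epsilon/4$ for every realization is then an $\epsilon$-simulator.

\emph{Cost.} A linear combination of the encodings in band $i$ block-encodes $\Delta_i$ with $\tO(1)$ flags and normalization $\alpha_i=8\kappa^2\log_2(4L)/u_i$. Its cost is
\begin{equation}
\beta_i=\tO\Bigl(\min\{n,wB^i\}+\sqrt{wB^i}+\bigl(w^2B^i(\lambda u_i)^2\bigr)^{1/3}+\lambda u_i\sqrt{wn}\Bigr). \label{eq:band}
\end{equation}
Let $\Phi_i$ bound the cost of $\e^{-\ii s\tilde H_i}$ for $|s|\le u_{i+1}$. Since $\tilde H_0=H_1$ is a single term, $\Phi_0=\tO(w)$. For $i\ge1$, cut the time into $\lceil2\alpha_iu_{i+1}\rceil=\tO(u_{i+1}/u_i)$ pieces. Each has length at most $1/(2\alpha_i)\le u_i$. On each piece apply Fact~\ref{fact:dyson} with $H_0=\tilde H_{i-1}$ and $D=\Delta_i$, noting that $\norm{\tilde H_{i-1}}=\tO(\lambda)$. We obtain
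\[
\Phi_i=\tO\Bigl(\frac{u_{i+1}}{u_i}(\beta_i+\Phi_{i-1})\Bigr),\qquad\text{hence}\qquad \Phi_\ell=\tO\Bigl(w\tau+\sum_{i=1}^\ell\frac t{u_i}\,\beta_i\Bigr),
\]
because $\ell$ is constant and $u_1=1/\lambda$.

If $u_i=t$, the $i$th summand is $\tO(\Gamma(2L,\tau))$. Otherwise $\lambda u_i=B^{(i-1)/2}$. Using $\min\{n,wB^i\}\le\sqrt{wnB^i}$ in \eqref{eq:band}, the summand is
\[
\frac{\tau\sqrt B}{B^{i/2}}\;\tO\bigl(\sqrt{wn}\,B^{i/2}+w^{2/3}B^{2i/3}\bigr)=\tO(\sqrt B\,\rho\,\tau).
\]
Since $\sqrt B\le(2L)^\delta$ and $w\le\sqrt{wn}\le\rho$, this proves \eqref{eq:thm2}.

Finally, suppose that $\tau\ge\sqrt L$. Then $n\le\sqrt{wnL}\le\rho\tau$ and $\sqrt{wL}\le\rho\tau$. Also $(w^2L\tau^2)^{1/3}\le w^{2/3}L^{1/6}\tau$. So the last term of \eqref{eq:thm2} dominates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:total}: Amortizing the Clifford gates}

The first half of the next proof is the standard teleportation of a circuit through a stabilizer state~\cite{Fowler12}. For related uses of precomputation and mass production, see~\cite{HM24,Kretschmer23}.

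\begin{lemma}\label{lem:amortize}
For every $\delta>0$ there is a constant $c'$ with the following property. Let $\CC$ be a Clifford+$T$ circuit with at most $k$ qubits and at most $k$ $T$ gates. With measurement and feedforward, $\CC^Q$ can be applied exactly, up to a global phase, using $\CO(k^{c'}+Qk^{1+\delta})$ gates, preparations and measurements.
\end{lemma}

\begin{proof}
Replace each $T$ gate by a CNOT from its wire onto a fresh qubit, called a tap. Apply the resulting Clifford isometry to halves of Bell pairs. This defines a stabilizer state $\ket\Sigma$ on $m\le3k$ qubits.

One copy of $\ket\Sigma$ applies $\CC$ once. Bell-measure the data against the free halves of the pairs. This feeds the data into the isometry, up to a known Pauli operator. Treat the taps in circuit order, and propagate the Pauli operator classically. Applying $T^{\pm1}$ to a tap and measuring it in the $X$ basis inserts $Z^bT^{\pm1}$ on the tapped wire, where $b$ is the outcome. Choose $T^{-1}$ exactly when the current Pauli operator has $X$ or $Y$ on that wire. As $T^{-1}X$ is proportional to $XT$, the effect is the intended $T$ gate followed by a known Pauli operator. Remove the final Pauli operator at the end. All of this takes $\CO(k)$ quantum operations.

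Up to single-qubit Clifford gates, $\ket\Sigma$ is a graph state $2^{-m/2}\sum_x(-1)^{x^{\mathsf T}Jx}\ket x$ with $J\in\mathbb F_2^{m\times m}$~\cite{VDD04}. Let $c$ be as in Fact~\ref{fact:rect}. To prepare $m^c$ copies, put an $m\times m^c$ bit matrix $\mathbf X$ in uniform superposition. Compute $J\mathbf X$ reversibly, apply a CZ gate between each entry of $\mathbf X$ and the same entry of $J\mathbf X$, and uncompute. Each column is now a copy of the graph state. A batch takes $\CO(m^{c+1+\delta})$ gates, and $\lceil Q/m^c\rceil$ batches suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
We may assume $\delta\le1/3$. Let $Q=\max\{1,\lfloor\tau/\sqrt L\rfloor\}$, so that $1\le\tau/Q\le2\sqrt L$. Put $U_0=\e^{-\ii Ht/Q}$. Draw \emph{one} circuit $\CC$ from the $(\epsilon/Q)^2$-simulator for $U_0$ given by Theorem~\ref{thm:linear}. Its $T$-count and width are at most $k=\tO(L^{1/2+\delta}\rho)$, and in particular $k=\tO(nL)$. The vectors $\psi_q=U_0^q\psi$ are not random. Telescoping and \eqref{eq:fixed} give
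\[
\BE\bigl\|\CC^Q\ket0\ket\psi-\ket0U\ket\psi\bigr\|\le\sum_{q=0}^{Q-1}\BE\bigl\|\CC\ket0\ket{\psi_q}-\ket0U_0\ket{\psi_q}\bigr\|\le\epsilon .
\]
This holds with a reference system, and the trace distance of pure states is at most their Euclidean distance. So the averaged channel of $\CC^Q$ is within diamond distance $\epsilon$ of $U$. By Lemma~\ref{lem:amortize}, it takes $\tO((nL)^{c'+2}+(nL)^{2\delta}\rho\tau)$ operations. Replace $\delta$ by $\delta/2$ to finish.
\end{proof}

\section{Asymptotic tightness at short times}\label{app:tight}

We count the states that a given number of $T$ gates can prepare, following the approach of~\cite{LKS24,GKW24}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Many distinguishable outputs.} Choose $N$ distinct strings $P_1,\dots,P_N$, each a product of three $Z$ operators, on $n=\CO(N^{1/3})$ qubits. For $s\in\{\pm1\}^N$ define
\[
tH_s=3\sqrt{\epsilon/N}\,\sum_js_jP_j,\qquad \psi_s=\e^{-\ii tH_s}\ket+^{\otimes n}.
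\]
The one-norm of $tH_s$ is $3\sqrt{\epsilon N}\le\tau$. Adding a multiple of the identity makes it exactly $\tau$ and does not change the channel. By Hoeffding's inequality and greedy selection, there is a set $\mathcal S$ of at least $\e^{N/8}$ sign vectors with pairwise Hamming distance at least $N/4$.

For distinct $s,s'\in\mathcal S$, let $f(x)$ be the diagonal entry of $t(H_s-H_{s'})$ at a uniform $x\in\{\pm1\}^n$. This is a cubic polynomial with mean zero and second moment $\nu\in[9\epsilon,36\epsilon]$. Let $x'$ be an independent copy of $x$. Then $g=f(x)-f(x')$ is cubic and $\BE g^2=2\nu$. Bonami's lemma states that $\BE g^4\le9^3(\BE g^2)^2$ for cubic polynomials in uniform signs~\cite{ODonnell14}. Hence
\[
|\langle\psi_{s'},\psi_s\rangle|^2=\BE\cos g\le1-\nu+122\nu^2\le1-\nu/2,
\]
where we used $\nu\le36\cdot10^{-4}$. The trace distance between $\psi_s$ and $\psi_{s'}$ is therefore at least $\sqrt{9\epsilon/2}>2\sqrt\epsilon$.

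\emph{Few reachable outputs.} Suppose that every $H_s$ with $s\in\mathcal S$ can be simulated with at most $k$ $T$ gates in each run. Run the simulation on $\ket+^{\otimes n}$, and measure all discarded qubits in the computational basis. Conditioned on the random choices and on all outcomes, the output is pure. Its mean fidelity with $\psi_s$ is at least $1-\epsilon$. So some conditional output $\varphi_s$ lies within trace distance $\sqrt\epsilon$ of $\psi_s$. By the previous paragraph, the states $\varphi_s$ are distinct.

A $T$ gate equals a CNOT onto a fresh qubit, followed by the functional $\bra0+\e^{\ii\pi/4}\bra1$ on that qubit. Clifford gates and Pauli projections map stabilizer states to multiples of stabilizer states. Thus $\varphi_s$ is proportional to $\bigl((\bra0+\e^{\ii\pi/4}\bra1)^{\otimes k}\otimes I\bigr)\ket\Sigma$ for some stabilizer state $\ket\Sigma$ on $k+n$ qubits. Listing generators shows that there are at most $2^{3(k+n)^2}$ such states. It follows that $2^{3(k+n)^2}\ge\e^{N/8}$. Since $n=\CO(N^{1/3})$, we conclude that $k=\Omega(\sqrt N)$.
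\end{proof}

\end{document}
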